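# The Measurement Cost of Robust Polyhedral Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many measurements $\ell^\infty$ regularization needs to recover the correct face stably, when the measurement operator is the best possible. For signals of length $N$ with a random proportion $p$ of saturated entries, the answer is
$$N-(1+o(1))\log\Big(\frac{2}{2-p}\Big)\frac{N}{\log N},$$
although about $(1-p/2)N$ measurements suffice for noiseless recovery. At any fixed compression ratio, every operator misplaces a positive fraction of the entries, except with exponentially small probability and however the regularization parameter is tuned. The obstruction extends to all sign-invariant polyhedral gauges, including $\ell^1-\ell^\infty$ and SLOPE, on faces with few clusters. The main tool is an asymptotically sharp bound on the number of solutions of $\operatorname{sign}(Ms)=s$ in terms of the rank of $M$ alone.

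## I. Introduction

### A. Polyhedral Regularization

Let $y=\Phi x_0+w$, where $\Phi\in\mathbb R^{Q\times N}$ and $w$ is noise. A polyhedral gauge is a function $J(x)=\max_i\langle h_i,x\rangle$, where the polytope $\operatorname{conv}(h_i)$ has $0$ in its interior. The associated estimator solves
$$\min_x\ \tfrac12\|y-\Phi x\|^2+\lambda J(x).\tag{$P_\lambda(y)$}$$
Two vectors lie on the same *face* when $J$ has the same subdifferential at both.

Vaiter, Peyré and Fadili [1] gave a criterion under which the solution lies on the face of $x_0$ for all small noise. Their result concerns one operator and one face. It leaves open whether any operator with substantially fewer rows than columns can meet the criterion on most faces. That is the question studied here.

### B. Relation to Anti-sparsity and Clustering

For the anti-sparse gauge $J=\|\cdot\|_\infty$ [2], a face records the set $I$ of entries of maximal modulus and their signs. Without noise, this structure permits real compression: with a Gaussian operator, about $N-|I|/2$ measurements suffice [3].

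The group norm $\ell^1-\ell^\infty$ and the SLOPE norm [4] also promote ties between moduli. A signal with a few large clusters has few degrees of freedom, so one may hope to recover its face from far fewer measurements than it has nonzero entries. We show that no operator achieves this for most sign patterns.

### C. Prior Work

Wainwright [5] found the support recovery threshold of the Lasso for Gaussian designs. For $\ell^\infty$ and Gaussian operators, Vaiter, Golbabaee, Fadili and Peyré [6] showed that $N-|I|+O(|I|\log|I|)$ measurements suffice for stable face recovery. They noted that this regime differs from that of $\ell^2$ recovery. Graczyk, Schneider, Skalski and Tardivel [7] proved, for polyhedral gauges and symmetric noise, that an irrepresentability condition is necessary for face recovery with probability above $1/2$. They also showed that thresholding the estimator weakens this requirement. Improving the design for the Lasso is studied in [8], [9]. None of these works gives a measurement threshold over all operators.

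The classical lower bound valid for every operator comes from counting the orthants that meet a subspace [10]. It stops at the noiseless threshold. Spink [11] bounded the number of strict local maxima of a quadratic function on the discrete cube by $\binom N{\lfloor N/2\rfloor}$. This corresponds to a symmetric $M$ with zero diagonal, whereas we assume only a rank bound.

Several ideas below are borrowed. The optimal operator resembles the tribes construction [12]. Lemma 3 is a quantitative form of the half-space depth estimate in [13]. The count of scales in Lemma 6 is in the spirit of a lemma of Goemans, see [14]. Comparison with a planted distribution is a standard change-of-measure method.

## II. Contributions

We write $s\circ t$ for the entrywise product and set $\operatorname{sign}(0)=0$.

**Definition 1.** The face of $x_0$ is *stably recovered* from $y$ if there is $\lambda>0$ such that, for all $y'$ in some neighborhood of $y$, every solution of $(P_\lambda(y'))$ lies on that face.

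The parameter $\lambda$ and the neighborhood may depend on $x_0$ and $w$. The hypotheses of [1, Theorem 1] imply stable recovery, so our negative results also bound how often those hypotheses hold.

**Definition 2.** Let $J=\|\cdot\|_\infty$. The *pattern* of $x$ has entries $\operatorname{sign}(x_j)$ where $|x_j|=\|x\|_\infty$, and $0$ elsewhere. Let $\operatorname{err}(x_0,y)$ be the least integer $e$ with the following property: for some $\lambda>0$ and all $y'$ near $y$, the pattern of every solution of $(P_\lambda(y'))$ differs from that of $x_0$ in at most $e$ positions.

Thus $\operatorname{err}=0$ means stable recovery.

### A. Anti-sparse Regularization

Fix $p\in(0,1]$. Put each index in $I$ independently with probability $p$. On $I$, let $x_0$ consist of independent uniform signs. The other entries of $x_0$ are arbitrary in $(-1,1)$, and $w$ is arbitrary. We only require that, given $I$, the signs be independent of these entries and of $w$.

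**Theorem 1.** *There is $C=C(p)$ such that the following holds for $1\le Q<N$. Set*
$$m=\frac N{N-Q},\qquad \nu=N\Big(1-\frac p2\Big)^m,\qquad n=\nu\,e^{-Cm^{3/4}}.$$

1. *For every $\Phi\in\mathbb R^{Q\times N}$,*
$$\mathbb P\big(\operatorname{err}(x_0,\Phi x_0+w)\le n\big)\le3e^{-n}.$$
2. *There is an explicit $\Phi\in\mathbb R^{Q\times N}$ with orthonormal rows such that $\mathbb E\operatorname{err}(x_0,\Phi x_0)\le4\nu$. If $m\ge C$, it also satisfies*
$$\mathbb P\big(\operatorname{err}(x_0,\Phi x_0)=0\big)\ge e^{-\nu}.$$

As $m$ grows, the two parts match up to a factor $e^{o(m)}$, both in the number of errors and in the exponent of the success probability. Taking $m$ of order $\log N$ gives the exact threshold.

**Corollary 1.** *Let $N-Q\sim\kappa N/\log N$ with $\kappa>0$.*

- *If $\kappa<\log\frac2{2-p}$, some operator recovers the face stably with probability tending to $1$, for $w=0$.*
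- *If $\kappa>\log\frac2{2-p}$, there is $\delta>0$ such that, for large $N$, every operator does so with probability at most $e^{-N^\delta}$, for any $w$.*

### B. Sign-invariant Gauges

For a polyhedral gauge $J$ and a vector $x$, define
$$T=\{v:\langle g-g',v\rangle=0\ \ \forall g,g'\in\partial J(x)\},\qquad F=\{j:e_j\in T\},\qquad d=\dim T-|F|.$$
The integer $d$ counts the degrees of freedom of the face other than individually free coordinates. It is at most $1$ at any vertex of the unit ball. For $\ell^1-\ell^\infty$ it is at most the number of active groups. For SLOPE with strictly decreasing positive weights it is the number of nonzero clusters of size at least two.

**Theorem 2.** *Let $J$ be invariant under sign changes of the coordinates in a set $S$ of size $k$, and let $x_j\ne0$ on $S$. For $s\in\{\pm1\}^S$, let $x^s$ be $x$ with these sign changes applied. Let $1\le Q<k$ and $m=k/(k-Q)$. For every $\Phi\in\mathbb R^{Q\times N}$ and every $w$, the fraction of $s$ for which the face of $x^s$ is stably recovered from $\Phi x^s+w$ is at most*
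$$\exp\Big(C(d+1)^2\log k-(k-Q)\,2^{-m}e^{-Cm^{3/4}}\Big),$$
*where $C$ is an absolute constant.*

Suppose a fixed positive fraction of the sign patterns is to be recovered. If $d=o(\sqrt{k/\log k})$, this requires $Q\ge(1-o(1))k$. If $d\le k^{o(1)}$, it requires $Q\ge k-(1+o(1))k/\log_2k$, which is sharp by Corollary 1 with $p=1$. The theorem gives no information when $d$ is of order $\sqrt k$ or larger.

### C. Fixed Points of Low-rank Threshold Maps

For $M\in\mathbb R^{N\times N}$, a set $\mathcal T\subset\mathbb R^N$ and a subspace $U\subset\mathbb R^N$, let
$$A(M,\mathcal T,U)=\{s\in\{\pm1\}^N:\operatorname{sign}(M(s\circ t)+u)=s\text{ for some }t\in\mathcal T,\ u\in U\}.$$
Probabilities of such sets refer to uniform $s$. The simplest form of our main estimate is the following.

**Theorem 3.** *Let $\dim\operatorname{Ker}M\ge r\ge1$, $m\ge N/r$ and $n=r\,2^{-m}e^{-Cm^{3/4}}$, where $C$ is an absolute constant. If $\dim U\le n$, then*
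$$\mathbb P\big(A(M,\{\mathbf 1\},U)\big)\le3e^{-n}.$$

No symmetry, normalization or conditioning of $M$ is assumed. The factor $2^{-m}$ is optimal: if $M$ subtracts the mean in each of $r$ blocks of size $m$, and $U=\{0\}$, the probability is $(1-2^{1-m})^r$.

## III. Proofs

### A. Preparatory Lemmata

The letters $c,C$ denote positive constants that may change from line to line. Statements involving $m\ge m_0$ hold for a sufficiently large constant $m_0$. On $[-1,1]$, define
$$\psi(u)=\tfrac{1+u}2\log(1+u)+\tfrac{1-u}2\log(1-u)=\sum_{k\ge1}\frac{u^{2k}}{2k(2k-1)},$$
and put $\psi(z)=\sum_j\psi(z_j)$ for vectors. The scalar function $\psi$ is $\frac12$-Hölder, and
$$u^2/2\le\psi(u)\le u^2\log2,\qquad e^{-\psi(u)}\ge1-u^2/2.\tag{1}$$
To see the last bound, expand $-\log(1-u^2/2)-\psi(u)$. Its coefficients are nonnegative up to degree $6$, negative in higher even degrees, and sum to $0$.

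**Lemma 1.** *For each $\lambda>0$ and almost every $y$, some solution $x^\star$ of $(P_\lambda(y))$ satisfies $\Phi^*(y-\Phi x^\star)\in\lambda\operatorname{ri}\partial J(x^\star)$.*

*Proof.* Let $\mathcal C=\operatorname{conv}(h_i)$ and $\mathcal D=\{\eta:\Phi^*\eta\in\lambda\mathcal C\}$. Let $\eta$ be the projection of $y$ on $\mathcal D$, and set $g=\Phi^*\eta/\lambda$. Then $y-\eta$ lies in the normal cone $N_{\mathcal D}(\eta)=\Phi N_{\mathcal C}(g)$.

The sum of a face of $\mathcal D$ and the relative boundary of its normal cone has dimension less than $Q$. Hence, for almost every $y$, we have $y-\eta=\Phi x^\star$ with $x^\star\in\operatorname{ri}N_{\mathcal C}(g)$. The set $\partial J(x^\star)$ is then the smallest face of $\mathcal C$ containing $g$. Thus $g\in\operatorname{ri}\partial J(x^\star)$, which also proves optimality. ∎

Set $\theta=m^{-2}$. The *head* of a vector $z^l$ is the set $B_l=\{j:|z^l_j|>\theta\}$. Its *tail* $\tau^l$ is $z^l$ with the head entries set to zero. A family $(z^l)$ is an *$m$-system* if its heads are disjoint, each $\|z^l\|_\infty=1$, and
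$$\sum_l\langle z^l,x\rangle^2\le2m\|x\|^2\quad\forall x,\qquad\sum_l(\tau^l_j)^2\le2\theta^2\quad\forall j.\tag{2}$$
In particular, $\|z^l\|^2\le2m$ and $|B_l|\le b:=2m^5$.

**Lemma 2.** *Let $m\ge m_0$, and let $K\subset\mathbb R^N$ be a subspace of dimension at least $r\ge N/m$. Then $K$ contains an $m$-system of $\lfloor r/m^7\rfloor$ vectors, each with $\|z^l\|^2\le m+1$.*

*Proof.* We construct the vectors in turn. Let $K_l$ consist of the vectors of $K$ that are orthogonal to $z^1,\dots,z^{l-1}$ and vanish wherever $\sum_{l'<l}(z^{l'}_j)^2>\theta^2$. This imposes at most $2m^5l\le r/(m+1)$ constraints, so $\dim K_l\ge N/(m+1)$.

Let $\Pi$ be the orthogonal projector on $K_l$, let $\Pi_{ii}$ be its largest diagonal entry, and set $z^l=\Pi e_i/\Pi_{ii}$. Then $\|z^l\|_\infty=1$ and $\|z^l\|^2=1/\Pi_{ii}\le m+1$.

Orthogonality gives the first part of (2). Each vector vanishes on the earlier heads. At any coordinate, the squares of all nonzero entries except the last sum to at most $\theta^2$, which gives the second part. ∎

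**Lemma 3.** *Let $m\ge m_0$ and $\zeta\in[-1,1]^B$ with $\|\zeta\|^2\le3m$. For every $\gamma\in\mathbb R^B$ and uniform $a\in\{\pm1\}^B$,*
$$\mathbb P(\langle\gamma,a-\zeta\rangle\le0)\ge\exp(-\psi(\zeta)-m^{3/4}).$$

*Proof.* Put $\kappa=m^{-1/3}$. At most $4m$ coordinates have $|\zeta_j|>1-\kappa$. At each of them, prescribe $a_j$ so that $\gamma_j(a_j-\zeta_j)\le0$. Each prescription costs $\log2\le\psi(\zeta_j)+C\kappa\log m$ in log-probability.

Give the remaining coordinates the product law with means $\zeta_j$. Their contribution $Z$ to $\langle\gamma,a-\zeta\rangle$ is centered, and $\mathbb EZ^4\le(3+4/\kappa)(\mathbb EZ^2)^2$. Unless $Z=0$ identically, Hölder's inequality gives $\mathbb P(Z\le0)\ge(\mathbb EZ^2)^2/(4\mathbb EZ^4)$. In either case $\mathbb P(Z\le0)\ge\kappa/28$.

Under this law, the log-density $\sum_j\log(1+\zeta_ja_j)$ has mean $\sum_j\psi(\zeta_j)$. Its variance is $\sum_j(1-\zeta_j^2)\operatorname{artanh}^2\zeta_j\le3m$. It therefore exceeds its mean by $m^{0.7}$ with probability at most $\kappa/56$. Returning to the uniform law, the total loss beyond $\psi(\zeta)$ is at most
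$$Cm^{2/3}\log m+m^{0.7}+\log(56/\kappa)\le m^{3/4}.\qquad∎$$

**Lemma 4.** *There is an absolute constant $\rho>0$ with the following property. Let $g_1,\dots,g_q$ be affine functions on $\mathbb R^R\times\mathbb R^{e}$, where $e\le q/8$. For $\xi\in\{\pm1\}^q$, define the convex set*
$$C_\xi=\{x:\exists\beta\in\mathbb R^e,\ \xi_lg_l(x,\beta)>0\text{ for all }l\}.$$
*If $\xi$ and $Y\in[-\frac12,\frac12]^R$ are independent and uniform, then*
$$\mathbb P\big(\operatorname{dist}(Y,C_\xi)<\rho\sqrt q\big)\le2e^{-q/8}.$$

*Proof.* Fix $Y$, and suppose that more than $2^qe^{-q/8}$ vectors $\xi$ satisfy the distance bound. This number is at least $\sum_{i<q/4}\binom qi$. By the Sauer–Shelah lemma [15], these vectors realize all sign patterns on some set $V$ of at least $q/4$ indices.

The map $(g_l)_{l\in V}$ thus sends $\operatorname{Ball}(Y,\rho\sqrt q)\times\mathbb R^e$ to a convex set that meets every open orthant. By separation, that set contains $0$ in its interior. So the map is onto, and $Y$ is within $\rho\sqrt q$ of the projection of its zero set on $\mathbb R^R$. This projection is an affine subspace depending only on $V$, of codimension $k\ge|V|-e\ge q/8$.

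Every section of the unit cube of codimension $k$ has volume at most $2^{k/2}$, by Ball's theorem [16] and Brunn's principle. For a given $V$, the probability of being this close is therefore at most $(4\pi\mathrm e\rho^2q/k)^{k/2}\le4^{-q}$, if $\rho$ is small. Summing over $V$ gives the bound $e^{-q/8}+2^{-q}$. ∎

**Lemma 5.** *Let $x_j$ be independent variables with finitely many values in $[-1,1]$. Let $\Theta$ be a matrix with $|\Theta_{lj}|\le1$ and $\|\Theta\|^2\le D$, where $D\ge1$. Let $\varphi_l$ be positive $C^2$ functions with $|\varphi_l'|,|\varphi_l''|\le\varphi_l$, and suppose that $\varphi_l((\Theta x)_l)\le1$ always. Then $f=\sum_l\varphi_l((\Theta x)_l)$ satisfies*
$$\mathbb P\big(f\le(1-\delta)\mathbb Ef\big)\le\exp\big(-\delta^2\,\mathbb Ef/(900D^2)\big),\qquad 0<\delta<1.$$

*Proof.* Let $f_j$ be the maximum of $f$ over $x_j$. By Taylor's formula,
$$0\le f_j-f\le2\Big|\sum_l\Theta_{lj}\varphi_l'\Big|+2\mathrm e^2\sum_l\Theta_{lj}^2\varphi_l.$$
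The matrix $(\Theta_{lj}^2)$ has row and column sums at most $D$, hence norm at most $D$. It follows that $\sum_j(f_j-f)^2\le af$ with $a=450D^2$.

For $\lambda>0$, the modified logarithmic Sobolev inequality [17, Theorem 6.6] gives
$$\operatorname{Ent}(e^{-\lambda f})\le\tfrac{\lambda^2}2\,\mathbb E\Big[e^{-\lambda f}\sum_j(f_j-f)^2\Big].$$
With $G(\lambda)=-\log\mathbb Ee^{-\lambda f}$, we obtain $G\le\lambda(1+a\lambda/2)G'$. Integration yields $G\ge\lambda\mathbb Ef/(1+a\lambda/2)$. Apply Markov's inequality with $\lambda=\delta/a$. ∎

Call $\mathcal T\subset\mathbb R^N$ *narrow* if $\|t-\mathbf 1\|_\infty\le N^{-2}$ on $\mathcal T$. We write $\dim\mathcal T$ for the dimension of its affine hull.

**Lemma 6.** *Let $k\ge\max(N,2)$, and let $T,U\subset\mathbb R^N$ be subspaces with $\dim T+\dim U\le D$, where $D\ge1$. Then $A(M,T,U)$ is covered by $k^{CD^2}$ sets of the form $A(M\operatorname{diag}(t^0),\mathcal T,U)$, with $\mathcal T$ narrow and $\dim\mathcal T\le D$.*

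*Proof.* We first show that a linear form takes few scales on $\{\pm1\}^P$. Choose a basis $\chi_1,\dots,\chi_P$ of sign vectors greedily, each time minimizing the modulus $a_i$ of the form outside the previous span. If a sign vector first enters the span at step $i$, Cramer's rule places its modulus in $[a_i,P\cdot P!\,a_i]$.

A polynomial of degree at most $2D$ on $\{\pm1\}^N$ is a linear form in $P\le(k+1)^{2D}$ monomials. Its nonzero values thus fit into $k^{CD}$ bins, such that the ratio of two values in one bin is within $1/(Dk^2)$ of $1$.

For $s\in A(M,T,U)$, the system $s\circ(M(s\circ t)+u)\ge\mathbf 1$ is feasible. It has at most $D$ unknowns, and its coefficients are polynomials of degree at most $2$ in $s$. Take a basic feasible solution, and multiply it by the modulus of the determinant of the square subsystem defining it. Once this subsystem and the sign of its determinant are fixed, we obtain a witness $t=t(s)$ whose coordinates are fixed polynomials of degree at most $2D$. There are $k^{CD}$ such choices.

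Let $Z$ be the zero set of $t$, and let $T_Z=\{v\in T:v_Z=0\}$. The set $Z$ is the common zero set of $T_Z$, so it is determined by at most $D$ of its elements. Among the functionals $v\mapsto v_j/t_j$ on $T_Z$, for $j\notin Z$, choose a basis of maximal volume. All the other functionals have coefficients of modulus at most $1$ in this basis.

Classify $s$ by the subsystem and its sign, the set $Z$, the indices of this basis, and the bins of $t_j$ at those indices. There are $k^{CD^2}$ classes. Two witnesses $t,t^0$ in one class satisfy $|t_j/t^0_j-1|\le k^{-2}$ for all $j\notin Z$. Fix $t^0$ in each class, and let $\mathcal T$ consist of the ratios $t/t^0$, extended by $1$ on $Z$. ∎

### B. The Main Estimate

**Proposition 1.** *Let $m\ge m_0$, and suppose that $\operatorname{Ker}M$ contains an $m$-system $(z^l)$. Put*
$$W=\sum_le^{-\psi(z^l)},\qquad\omega=We^{-4m^{3/4}}.$$
*If $\omega\ge1$, $\mathcal T$ is narrow and $\dim U+\dim\mathcal T\cdot\log N\le\omega$, then $\mathbb P(A(M,\mathcal T,U))\le e^{-\omega}$.*

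A kernel vector $z$ is invisible to $M$. Yet biasing the signs towards $z$ fixes the sign at a coordinate where $|z_j|=1$. We plant many such biases at once, with random orientations, and show that $M$ cannot read these orientations. We then show that the planted laws, once averaged, nearly dominate the uniform law.

*Proof.* We have $N\ge W\ge e^{4m^{3/4}}$. In particular, $N$ and $W$ exceed every fixed power of $m$ used below.

**1. Decoupling the kernel vectors.** Sort the indices by the integer parts $c_1,c_2$ of $\psi(z^l-\tau^l)$ and $\psi(\tau^l)$. Some class $\mathcal P$ satisfies $|\mathcal P|e^{-c_1-c_2}\ge W/(2m+1)^2$. For $\mathcal L\subset\mathcal P$, define
$$Z(\mathcal L)=\{x:\ x_{B_l}=0,\ (Mx)_{B_l}=0,\ \langle x,z^l\rangle=0\text{ for all }l\in\mathcal L\},$$
$$\delta(l,\mathcal L)=\operatorname{dist}^2(z^l,Z(\mathcal L)\cap\operatorname{Ker}M)+\sum_{j\in B_l}\operatorname{dist}^2(e_j,Z(\mathcal L)).$$
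The space $Z(\mathcal L)$ has codimension at most $(2b+1)|\mathcal L|$. Its intersection with $\operatorname{Ker}M$ has codimension at most $(b+1)|\mathcal L|$ in $\operatorname{Ker}M$. By (2) and the disjointness of the heads,
$$\sum_{l\in\mathcal P}\delta(l,\mathcal L)\le5m^6|\mathcal L|.$$

Choose $\mathcal L$ uniformly of size $\lfloor|\mathcal P|m^{-40}\rfloor$, and $l$ uniformly in $\mathcal L$. Conditioning on $\mathcal L\setminus l$ gives $\mathbb E\,\delta(l,\mathcal L\setminus l)\le10m^{-34}$. Fix a set $\mathcal L$ whose average is at most this bound, and delete its indices with $\delta>20m^{-34}$. Deletion only decreases $\delta$ for the other indices. With $\varepsilon=m^{-16}$, we obtain
$$|\mathcal L|e^{-c_1-c_2}\ge Wm^{-44},\qquad\delta(l,\mathcal L\setminus l)\le\varepsilon^2\quad(l\in\mathcal L).\tag{3}$$

Write $Z_l=Z(\mathcal L\setminus l)$. Let $\Pi$ be the orthogonal projector on $Z_l$, and $\Gamma$ its principal submatrix on $B_l$. By (3), $\|\mathrm{Id}-\Gamma\|\le\varepsilon^2$. Hence $E_l=\Pi\Gamma^{-1}$ maps $\mathbb R^{B_l}$ into $Z_l$, with
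$$(E_la)_{B_l}=a,\qquad\|E_la-a\|\le2\varepsilon\|a\|.$$
Let $\tilde z^l$ be the projection of $z^l$ on $Z_l\cap\operatorname{Ker}M$, and set $v^l=\tilde z^l-E_l\tilde z^l_{B_l}$. Then $\|\tilde z^l-z^l\|\le\varepsilon$ and $\|v^l-\tau^l\|\le m^{-15}$.

Let $R$ be the set of coordinates outside the heads of $\mathcal L$. Let $\hat\tau^l$ be the projection of $\tau^l$ on the space of vectors supported in $R$ and orthogonal to $z^{l'}$ for all earlier $l'\in\mathcal L$. This is Gram–Schmidt orthogonalization on $R$, so the $\hat\tau^l$ are pairwise orthogonal. That space contains $v^l$, so
$$\|\hat\tau^l-\tau^l\|\le m^{-15},\qquad\|\hat\tau^l\|_\infty\le2\theta,\qquad\|\hat\tau^l\|^2\le\min(2m,\,2c_2+2).\tag{4}$$
The last bound uses (1).

**2. Conditioning on the heads.** Fix $t\in\mathcal T$. Let $i=i(l)$ be the first index of $B_l$ maximizing $|\tilde z^l_i|/t_i$. Then $|\tilde z^l_i|=1+O(\varepsilon)$. For $a\in\{\pm1\}^{B_l}$ with $a_i=1$, define
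$$\pi^l(a,t)=\frac{t_i}{\tilde z^l_i}\,v^l+E_l(a\circ t_{B_l})\in Z_l.$$
This vector equals $a\circ t$ on $B_l$. Call $a$ *adverse* if $(M\pi^l(a,t))_i\le0$.

Since $M\tilde z^l=0$, we have $(M\pi^l(a,t))_i=\langle\gamma,a-\zeta\rangle$, where for $j\in B_l$
$$\gamma_j=t_j(ME_le_j)_i,\qquad\zeta_j=\frac{t_i\tilde z^l_j}{t_j\tilde z^l_i}.$$
Here $\zeta_i=1$ and $|\zeta_j|\le\min(1,|z^l_j|+C\varepsilon)$. Thus $\|\zeta\|^2\le3m$ and $\psi(\zeta)\le c_1+2$. By Lemma 3, applied on $B_l\setminus i$, a uniform $a$ is adverse with probability at least $e^{-c_1-2-m^{3/4}}$.

The indices $i(l)$ and the adverse sets depend on $t$ only through the signs of at most $N4^b$ linear forms. They therefore split $\mathcal T$ into at most
$$(2N4^b+1)^{\dim\mathcal T}\le e^{m^6\omega}\tag{5}$$
classes. From now on, $\mathcal T$ denotes one class and $A=A(M,\mathcal T,U)$. Changing the signs of $z^l$ and of the vectors derived from it, we may assume $\tilde z^l_{i(l)}>0$.

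Write $s_{B_l}=\xi_la_l$, where $\xi_l=s_{i(l)}$. The variables $a_l$, $\xi_l$ and $s_R$ are independent and uniform. Set
$$L=\big\lfloor\tfrac12|\mathcal L|e^{-c_1-2-m^{3/4}}\big\rfloor,\qquad G=e^{c_2+m^{2/3}},\qquad q=\lfloor L/(m^2G)\rfloor.$$
By (3),
$$q\ge\omega\,e^{2m^{3/4}}.\tag{6}$$
By Chernoff's bound, at least $L$ of the $a_l$ are adverse, except with probability $e^{-L/4}$. Condition on such a family $(a_l)$, and fix a set $\mathcal A$ of $L$ adverse indices.

**3. Planted laws give little mass to $A$.** Fix $\Lambda\subset\mathcal A$ of size $q$, and put $X=\sum_{l\in\Lambda}\xi_l\hat\tau^l$. Under the law $\mathbb P_\Lambda$, the vector $\xi$ is uniform and, given $\xi$, the signs $s_j$ for $j\in R$ are independent with means $\tanh X_j$. We claim that
$$\mathbb P_\Lambda(A)\le Ce^{-cq/m}.\tag{7}$$

Condition on the $\xi_l$ with $l\notin\Lambda$. Let $s\in A$ have witness $(t,u)$, and set
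$$x=s\circ t-\sum_{l\in\Lambda}\xi_l\pi^l(a_l,t).$$
For $l'\ne l$, the vector $M\pi^{l'}$ vanishes on $B_l$. Since $a_l$ is adverse, it follows that
$$\xi_l(Mx+u)_{i(l)}>0\qquad(l\in\Lambda).\tag{8}$$
The vector $x$ vanishes on the heads of $\Lambda$. On the other heads of $\mathcal L$, it is a fixed linear function of $t$.

We now describe $x_R$. The bounds of Step 1 give $\|\pi^l(a_l,\mathbf 1)_R-\hat\tau^l\|\le m^{-13}$. The matrix with these $q$ differences as columns thus has at most $qm^{-24}$ singular values above $1/m$. Let $V$ be the span of the corresponding left singular vectors. Replacing $t$ by $\mathbf 1$ in the formula for $x$ moves it by at most $N^{-3/2}+qm^3N^{-2}\le1$. Therefore
$$\operatorname{dist}\big(x_R-(s_R-X),\,V\big)\le\sqrt q/m+1\le\rho\sqrt q/4.$$

Regard $t\in\operatorname{aff}\mathcal T$, $u\in U$ and the component in $V$ as free parameters. Their total dimension is at most $\omega+qm^{-24}\le q/8$. The quantities $(Mx+u)_{i(l)}$ in (8) are affine functions of these parameters and of a point of $\mathbb R^R$, and these functions do not depend on $\xi_\Lambda$. For the corresponding sets $C_\xi$ of Lemma 4, we have shown that
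$$s\in A\quad\Longrightarrow\quad\operatorname{dist}(s_R-X,C_\xi)\le\rho\sqrt q/4.\tag{9}$$

To sample $s_R$ under $\mathbb P_\Lambda$, first draw an independent $Y$, uniform on $[-\frac12,\frac12]^R$. Then draw independent signs with means
$$\mu_j=\tanh X_j+Y_j(1-\tanh^2X_j)\in[-1,1].$$
We have $|\mu_j-X_j-Y_j|\le2\min(|X_j|,X_j^2)$. Hence
$$\|\mu-X-Y\|\le4\|X\|/m+4\Psi,\qquad\Psi=\|(|X|-1/m)_+\|.$$
By orthogonality, $\|X\|\le\sqrt{2mq}$, and $\Psi$ is a convex $\sqrt{2m}$-Lipschitz function of $\xi_\Lambda$.

For $X^0=\sum_{l\in\Lambda}\xi_l\tau^l$, (2) gives $\sum_j\mathbb E(X^0_j)^4\le12q/m^3$. Using $(|u|-1/m)_+\le mu^2$ and (4), we get
$$\mathbb E\Psi\le\sqrt{12q/m}+m^{-15}\sqrt q.$$
Talagrand's inequality [18] states that a convex $K$-Lipschitz function of independent signs exceeds its mean by $\alpha$ with probability at most $Ce^{-c\alpha^2/K^2}$. Combining it with Lemma 4, we find that, except with probability $Ce^{-cq/m}$,
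$$\|\mu-X-Y\|\le\rho\sqrt q/4\quad\text{and}\quad\operatorname{dist}(Y,C_\xi)\ge\rho\sqrt q.$$
In that case, (9) confines $s_R$ to a convex set at distance at least $\rho\sqrt q/2$ from its mean $\mu$. Hoeffding's inequality in a separating direction bounds the probability of this by $e^{-\rho^2q/8}$. This proves (7).

**4. Returning to the uniform law.** For $l\in\mathcal A$, put
$$\ell_l=e^{\xi_l\langle\hat\tau^l,s_R\rangle}\Big/\prod_j\cosh\hat\tau^l_j.$$
The product $\prod_{l\in\Lambda}\ell_l$ equals the density of $\mathbb P_\Lambda$ times the factor $\prod_j\cosh X_j\big/\prod_{l\in\Lambda}\prod_j\cosh\hat\tau^l_j$. We have $u^2/2-u^4/12\le\log\cosh u\le u^2/2$. Together with orthogonality and (4), this bounds that factor by $e^{q/m^3}$. Hence, under the uniform law,
$$\mathbb E\Big[\mathbf 1_A\prod_{l\in\Lambda}\ell_l\Big]\le Ce^{-cq/m}.\tag{10}$$

Let $f=\sum_{l\in\mathcal A}\ell_l/(G+\ell_l)$, and fix $\xi$. Under the law with density $\ell_l$, the variable $\log\ell_l$ has mean at most $\|\hat\tau^l\|^2/2\le c_2+1$. It exceeds its mean by $m^{2/3}/2$ with probability at most $e^{-m^{1/3}/16}$. Consequently
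$$\mathbb E\frac{\ell_l}{G+\ell_l}\ge\frac{1-m^{-2}}G.$$
Apply Lemma 5 with logistic functions $\varphi_l$, $D=2m$ and $\delta=m^{-2}$. Except with probability $e^{-cq/m^4}$, we get
$$f-q\ge(1-3m^{-2})L/G.$$

Each term of $f$ is at most $\min(1,\ell_l/G)$. The sum of the products of these terms over ordered $q$-tuples of distinct indices is therefore at least $(f-q)^q$. So, on the event above, the average of $\prod_{l\in\Lambda}\ell_l$ over all $\Lambda$ is at least $(1-3m^{-2})^q\ge e^{-4q/m^2}$. Averaging (10) over $\Lambda$ gives
$$\mathbb P(A\mid(a_l))\le e^{-cq/m^4}+Ce^{4q/m^2-cq/m}\le2e^{-cq/m^4}.$$
Finally, add the exceptional probability $e^{-L/4}$ and multiply by the number of classes (5). By (6), the result is at most $e^{-\omega}$. ∎

### C. Proof of Theorem 1

**1. Kernel vectors that remain cheap on $I$.** Put $r=N-Q$. For the first assertion, replace $m$ by $\max(m,m_0)$, where $m_0$ now depends on $p$, and set
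$$n_1=r(1-p/2)^me^{-6m^{3/4}}.$$
For large $C$ we have $n\le n_1$. It is thus enough to prove $\mathbb P(\operatorname{err}\le n_1)\le3e^{-n_1}$, and we may assume $n_1>1$.

Take the $L_0=\lfloor r/m^7\rfloor$ vectors given by Lemma 2 in $\operatorname{Ker}\Phi$. For each, choose a *peak* $i_l$ with $|z^l_{i_l}|=1$. By (2), at least half of the vectors satisfy $\sum_{l'}(z^l_{i_{l'}})^2\le2$. Except with probability $e^{-pL_0/16}$, at least $pL_0/4$ of those have their peak in $I$. Condition on which peaks lie in $I$, and keep these vectors.

Their restrictions $z^l_I$ form an $m$-system in $\mathbb R^I$, and
$$W=\sum_le^{-\psi(z^l_I)}\ge e^{-2}\sum_l\exp\Big(-\sum_{j\text{ not a peak}}\psi(z^l_j)\mathbf 1_{j\in I}\Big).$$
By (1) and convexity, each term of the last sum has mean at least
$$\prod_j\big(1-p(z^l_j)^2/2\big)\ge(1-p/2)^{\|z^l\|^2}\ge(1-p/2)^{m+1}.$$
The matrix $(\psi(z^l_j))$ has row and column sums at most $2m$. Apply Lemma 5 with $\varphi_l(u)=e^{-u}$, $D=4m^2$ and $\delta=1/2$. We obtain
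$$W\ge W_0:=r(1-p/2)^mm^{-8},$$
except with total probability $2e^{-W_0/m^5}\le e^{-n_1}$. Fix such a set $I$. Then $|I|\ge W>n_1$, and the quantity $\omega$ of Proposition 1 is at least $n_1e^{m^{3/4}}$.

**2. Reduction to a threshold map.** Let $F=I^c$, and condition on $w$ and $(x_0)_F$. Let $P$ be the orthogonal projector on $\operatorname{Im}\Phi_F$, and set
$$M=\Phi_I^*(\mathrm{Id}-P)\Phi_I.$$
Every $z^l_I$ belongs to $\operatorname{Ker}M$.

There are finitely many sign vectors $s=(x_0)_I$. We can therefore choose one $w'$ near $w$ such that, whenever $\operatorname{err}\le n_1$, the point $y'=\Phi x_0+w'$ lies in the neighborhood of Definition 2 and Lemma 1 applies to it. Let $x^\star$ be the resulting solution, and $\Delta$ the set of its pattern errors. Since $|\Delta|\le n_1<|I|$, we have $x^\star\ne0$.

Write $\eta=y'-\Phi x^\star$. By Lemma 1, $\Phi^*\eta$ vanishes on $F\setminus\Delta$ and has sign $s$ on $I\setminus\Delta$. We use two facts.

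- On $I\setminus\Delta$, we have $x_0-x^\star=\alpha s$ with $\alpha=1-\|x^\star\|_\infty$. Hence $(\mathrm{Id}-P)\eta$ equals $\alpha(\mathrm{Id}-P)\Phi_Is$, up to a subspace of dimension at most $|\Delta\cap I|+1$ that does not depend on $s$.
- The vector $P\eta$ lies in $\operatorname{Im}\Phi_F\cap(\operatorname{Im}\Phi_{F\setminus\Delta})^\perp$, which has dimension at most $|\Delta\cap F|$.

Apply $\Phi_I^*$ to both subspaces, and add $\mathbb R^{\Delta\cap I}$ to correct the signs on $\Delta$. This gives a subspace $U_\Delta$ of dimension at most $2n_1+1$, with
$$s\in A(\operatorname{sign}(\alpha)M,\{\mathbf 1\},U_\Delta).$$
There are three values of $\operatorname{sign}(\alpha)$, and at most $(\mathrm eN/n_1)^{n_1}\le e^{mn_1}$ sets $\Delta$. By Proposition 1, the conditional probability that $\operatorname{err}\le n_1$ is at most $3e^{mn_1-\omega}\le e^{-n_1}$. This proves the first assertion.

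**3. The optimal operator.** Return to $m=N/r$. Partition the coordinates into $r$ blocks, each of size at least $\lfloor m\rfloor$. Choose $\Phi$ with orthonormal rows so that $\Phi^*\Phi$ subtracts the mean in each block.

Call a block *good* if $x_0$ takes both values $1$ and $-1$ on it. The blocks are bad independently, each with probability at most $4(1-p/2)^m$. Both remaining assertions follow once we show that $\operatorname{err}(x_0,\Phi x_0)$ is at most the total size of the bad blocks. We may assume that some block is good.

Let $v=x_0$ on $I$. On the rest of a block $B$, let $v$ equal the mean of $x_0$ over $B\cap I$, or $0$ if that set is empty. Then $g=\Phi^*\Phi v$ vanishes off $I$. Moreover $(x_0)_jg_j\ge0$ on $I$, with strict inequality in good blocks. For small $\alpha>0$, the vector $x^\star=x_0-\alpha v$ has the pattern of $x_0$. It therefore solves $(P_\lambda(\Phi x_0))$ with $\lambda=\alpha\|g\|_1$.

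Any other solution has the same residual and the same $\ell^\infty$ norm. It thus agrees with $x^\star$ on the support of $g$, and differs from it by a constant on each block. So all solutions coincide on the good blocks.

The residual is continuous in $y$, and the solution set is upper semicontinuous. For $y'$ near $\Phi x_0$, the first fact keeps the saturated entries of good blocks saturated, with the correct signs. The second keeps their other entries unsaturated. ∎

### D. Proof of Theorem 3

We prove the stronger statement
$$\mathbb P(A(M,\mathcal T,U))\le3e^{-n}\quad\text{if $\mathcal T$ is narrow and }\dim U+\dim\mathcal T\cdot\log N\le n.\tag{11}$$
Replace $m$ by $\max(m,m_0)$, and set $n_1=r2^{-m}e^{-6m^{3/4}}$. For large $C$ we have $n\le n_1$, and we may assume $n_1>1$. Lemma 2 and (1) give an $m$-system in $\operatorname{Ker}M$ with $W\ge\lfloor r/m^7\rfloor2^{-m-1}$. Then $\omega\ge n_1$, and Proposition 1 applies. ∎

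### E. Proof of Theorem 2

We may assume that $x_j>0$ on $S$, and we extend each $s$ by $1$ outside $S$. Then $\partial J(x^s)=s\circ\partial J(x)$, and the face of $x^s$ is contained in $s\circ T$.

Suppose that this face is stably recovered for some $s$. If a nonzero $v$ belonged to $(s\circ T)\cap\operatorname{Ker}\Phi$, then $x^\star\pm\alpha v$ would be solutions for every solution $x^\star$ and all small $\alpha$. The compact convex solution set would then have no extreme point. Hence $\Phi$ is injective on $s\circ T$, and in particular $\Phi_F$ is injective.

Put $I=S\setminus F$, let $P$ project on $\operatorname{Im}\Phi_F$, and set $M=\Phi_I^*(\mathrm{Id}-P)\Phi_I$. Then
$$\dim\operatorname{Ker}M\ge|I|-(Q-|F|)\ge k-Q.$$

As in the proof of Theorem 1, choose one $w'$ near $w$ so that Lemma 1 applies to every successful $s$. The residual $\eta=\Phi(x^s-x^\star)+w'$ then satisfies $\Phi^*\eta=\lambda\,s\circ g$ with $g\in\operatorname{ri}\partial J(x)$.

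For $j\in I$, the coordinate $g_j$ is nonnegative on $\partial J(x)$ by sign invariance. It is not constant there, since $e_j\notin T$. It is therefore positive on the relative interior, which gives
$$\operatorname{sign}(\Phi_I^*\eta)=s_I.$$

Condition on $s_F$. For $j\in F$, the coordinate $g_j$ is constant on $\partial J(x)$, so $P\eta$ lies on a fixed line. Furthermore,
$$x^s-x^\star\in\mathbb R^F+s\circ T_0,\qquad T_0=\{v\in T:v_F=0\},\qquad\dim T_0=d.$$
It follows that $\Phi_I^*\eta=M(s_I\circ t_I)+u$ for some $t\in T_0$. Here $u$ lies in a fixed subspace $U$ of dimension at most $d+2$, which accounts for $P\eta$, for $w'$, and for the entries of $t$ outside $S$. Thus $s_I\in A(M,(T_0)_I,U)$.

Lemma 6 covers this set by $k^{C(d+1)^2}$ sets $A(M\operatorname{diag}(t^0),\mathcal T,U)$, with $\mathcal T$ narrow. Each matrix $M\operatorname{diag}(t^0)$ has a kernel of dimension at least $r=k-Q$, and $|I|/r\le m$. Apply (11) to each set and sum. If the dimension condition of (11) fails, the bound claimed in the theorem is at least $1$ for large $C$, and there is nothing to prove. ∎
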